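# Real symmetric random matrices with equal spectral densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider real symmetric matrices of fixed order $n$ whose entries on and above the diagonal are independent and identically distributed. Their mean spectral density determines all moments of the entries, when these exist. It is shown here that it need not determine their distribution. For every $n\ge3$ we construct a continuum of positive probability densities in the Schwartz class, arbitrarily close in $L^1$ to a Gaussian with a suitable non-zero mean, which give exactly the same mean spectral density at order $n$. The example is sharp: two different probability laws never give the same mean spectral distribution at order 1 or 2, nor at two different orders.

## 1. Introduction

Much of random matrix theory proceeds from the law of the entries to the law of the eigenvalues. In the limit of infinite order, information is lost on the way. Under Wigner scaling only the variance survives [1], and under sparse or heavy-tailed scalings the limit depends only on a variance and a symmetrized Lévy measure [2]. At finite order one might expect that nothing is lost.

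Let $\{S\}$ be the ensemble of real symmetric matrices of order $n$ whose entries $s_{ij}$, $i\le j$, are independent with a common law $\nu$. Its mean spectral distribution $\rho_n[\nu]$ is defined by
$$\int g\,d\rho_n[\nu]=\frac1n\,\mathbb E\,\mathrm{Tr}\,g(S).\tag{1.1}$$
Two questions should be distinguished:

1) Does $\rho_n[\nu]$ determine the moments $m_k$ of $\nu$?

2) Does it determine $\nu$?

Assuming only that all moments exist, Cicuta [3] evaluated $\mathbb E\,\mathrm{Tr}\,S^p$ as a polynomial in the moments, for every $n$ and $p\le7$; see also [4]. These polynomials are triangular for every $p$. A closed path of $p$ steps produces $m_p$ only if it uses a single entry, so
$$\mathbb E\,\mathrm{Tr}\,S^p=c_p\,m_p+\text{a polynomial in }m_1,\dots,m_{p-1},\tag{1.2}$$
with $c_p=n$ for odd $p$ and $c_p=n^2$ for even $p$. The first answer is therefore yes. So is the second, if the moment problem of $\nu$ is determinate.

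I know of no earlier negative answer to the second question. An indeterminate moment problem does not supply one, since it only makes the traces of powers agree. Among related inverse problems, Evnin [5] proposes reconstructing the disorder of a one-dimensional chain from its density of states. Bisi, Cunden, Hartarsky and Wagner [6] find different patterns of zero entries with the same limiting spectrum.

This paper shows that even the evaluation of (1.1) for every function $g$ may fail to identify the ensemble. Write $\hat\nu(t)=\int e^{-itx}\nu(dx)$.

**Theorem 1.** *Let $n\ge3$, and define $\mu_n>0$ by*
$$\min_t\ \cos(\mu_nt)\,e^{-t^2/4}=-\frac1{n-1}.$$
*Every $L^1$ neighbourhood of the Gaussian density with mean $\mu_n$ and variance one contains a one-parameter family of distinct probability densities, strictly positive and in the Schwartz class, with the same $\rho_n$.*

**Theorem 2.** *Let $\nu\ne\nu'$ be any probability laws on $\mathbb R$ with $\rho_n[\nu]=\rho_n[\nu']$. Let $[0,t_*]$ be the largest interval starting at $0$ on which $\hat\nu=\hat\nu'$. Then*
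$$1+(n-1)\,\mathrm{Re}\,\big[\hat\nu(t_*/2)^2\big]=0.\tag{1.3}$$
*In particular $n\ge3$, and $\rho_{n'}[\nu]\ne\rho_{n'}[\nu']$ for every $n'\ne n$.*

There are three consequences.

a) The map $\nu\mapsto\rho_n[\nu]$ is injective exactly when $n\le2$. Any two different orders together determine $\nu$.

b) By (1.2), the densities of Theorem 1 have the same moments. They therefore give the same expected traces for all powers and all orders. Their spectral densities agree at order $n$ and at no other order.

c) Neither the tails nor the mean in Theorem 1 can be much improved. A law with a finite exponential moment on both sides is determinate, so it cannot occur. If $|\mu|<\mu_n$, the left side of (1.3) is bounded away from zero for all laws close enough in total variation to the Gaussian with mean $\mu$ and variance one. All those laws are determined by $\rho_n$.

The examples depend on $n$, and they use the fact that the diagonal has the same law as the other entries. Nothing is claimed for the zero-diagonal ensemble of [3].

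The mechanism is the following. In Fourier variables, (1.2) becomes a Volterra equation, much as in Simon's approach to inverse spectral theory [7]. Its leading coefficient is the left side of (1.3). The two terms come from large diagonal entries and large off-diagonal entries, and for an asymmetric law they can cancel. At such a frequency the equation is singular, and it can have a non-zero solution starting from zero data, a classical phenomenon [8]. The main work is to continue this solution to all frequencies, for the full non-linear equation, while keeping the densities positive.

Section 2 describes how the spectrum depends on the entries. Section 3 proves the theorems. Two estimates are proved in the Appendix.

## 2. Variation of the entries

We write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $|f|_r=\max_{j\le r}\sup_x\langle x\rangle^r|f^{(j)}(x)|$. For $T>0$, let $\mathcal G_T$ be the space of real Schwartz functions whose Fourier transform vanishes on $[-T,T]$.

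Write $S=\sum_es_eE_e$, where $e$ runs over the $N=n(n+1)/2$ independent entries and $E_e$ has ones in the positions of $e$. Given a finite signed measure $f_e$ for each entry, define a measure $F(f)$ by
$$\int g\,dF(f)=\frac1n\int\mathrm{Tr}\,g(S)\prod_ef_e(ds_e).$$
The map $F$ is multilinear, and $\rho_n[\nu]=F(\nu,\dots,\nu)$. We write $F_e(\delta;f)$ when the entry $e$ carries $\delta$ and the others carry the measures $f$.

**One entry.** Write $S=A+xE_e$, where $A$ contains the other entries, and let $\mathrm{Im}\,z>0$. Let $B$ be the principal submatrix obtained by deleting the indices of $e$.

If $e=(1,1)$, let $v$ be the rest of the first column. If $e=(1,2)$, let $v_1,v_2$ be the first two columns without their first two components, and put $g_{ij}=v_i^T(z-B)^{-1}v_j$. Define
$$w_0=z-v^T(z-B)^{-1}v,\qquad w_\pm=(z-s_{11}-g_{11})^{1/2}(z-s_{22}-g_{22})^{1/2}\mp g_{12},\tag{2.1}$$
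with principal square roots. By Schur's formula, $\det(z-S)/\det(z-B)$ equals $w_0-x$ in the first case and $(w_+-x)(w_-+x)$ in the second. For large $|z|$,
$$w_0=z-\frac{|v|^2}z+\cdots,\qquad w_\pm=z-\frac{s_{11}+s_{22}}2-\frac1z\left(\frac{(s_{11}-s_{22})^2}8+\frac{|v_1\pm v_2|^2}2\right)+\cdots.\tag{2.2}$$

If $x$ is complex and $|\mathrm{Im}\,x|<\mathrm{Im}\,z$, the matrix $z-A-xE_e$ has positive definite imaginary part and is invertible. By (2.2) and continuity, each of the three functions therefore satisfies
$$\mathrm{Im}\,w(z)\ge\mathrm{Im}\,z.\tag{2.3}$$

Let $\delta$ have total mass zero, and put $h(z)=\int\delta(dx)/(z-x)$ and $h^\vee(z)=\int\delta(dx)/(z+x)$. The logarithmic derivative of the determinant gives
$$\int\mathrm{Tr}(z-S)^{-1}\,\delta(dx)=\begin{cases}w_0'\,h(w_0),&e\text{ diagonal},\\ w_+'\,h(w_+)+w_-'\,h^\vee(w_-),&e\text{ off-diagonal}.\end{cases}\tag{2.4}$$

**Dilations and translations.** Let $\partial f=f'$ and $\theta f=(xf)'$. Dilating all entries dilates the spectrum, and translating the diagonal entries translates it. Hence, for Schwartz functions $f_e$,
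$$\theta F(f)=\sum_eF_e(\theta f_e;f),\qquad\partial F(f)=\sum_{e\text{ diagonal}}F_e(\partial f_e;f).\tag{2.5}$$

**The linearized map.** For Schwartz functions $f$ on the entries other than $e$, define
$$a_j(z,t)=\int e^{it(w_j(z)-z)}\prod_{e'\ne e}f_{e'}(s_{e'})\,ds_{e'},\qquad j=0,+,-.$$
Given a weight $M(z,t)$, write $a\in\Sigma(M)$ if $a$ is smooth for $\mathrm{Im}\,z\ge0$, $t>0$, is holomorphic in $z$, and satisfies
$$|\partial_z^j\partial_t^ka|\le C\,M\,\langle z\rangle^{-j}t^{-k}\qquad(t\ge T)$$
for all $j,k$ and all $T>0$, with $C$ depending on $j,k,T$. Put
$$\Lambda(z,t)=(1+t/\langle z\rangle)^{-(n-1)/2}.$$

**Lemma 1.** *We have $a_0\in\Sigma(\Lambda)$, and $a_\pm\in\Sigma(t^{-k})$ for every $k$. For $t$ in a compact subset of $(0,\infty)$, each symbol has an asymptotic expansion $c_0(t)+c_1(t)/z+\cdots$ which may be differentiated term by term. Its coefficients are obtained by inserting (2.2). Each constant in these estimates is at most $C\prod|f_{e'}|_r$, with $C$ and $r$ independent of $f$. Finally,*
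$$(z\partial_z-t\partial_t)\,a[f]=a[\Theta f],\tag{2.6}$$
*where $\Theta$ is the sum of the operators $\theta$ acting on the individual factors.*

The proof is in the Appendix.

For a Schwartz function $u$ supported in $[T,\infty)$, define $V(a)u$ by
$$\int e^{itx}\,(V(a)u)(t)\,dt=\int e^{itx}a(x,t)\,u(t)\,dt.$$
Up to a Fourier transform, $V(a)$ is the pseudodifferential operator with symbol $a$, smoothly cut off below $T$.

We use the following standard facts [9, Chapter 1], [10, Sections 18.5–18.6]. They concern symbols on $\mathbb R^2$ with $|\partial_x^j\partial_t^ka|\le C_{jk}M\langle x\rangle^{-j}\langle t\rangle^{-k}$, where the weight $M$ is a product of powers of $\langle x\rangle$, $\langle t\rangle$ and $\langle x\rangle+\langle t\rangle$.

- $V(a)$ is continuous on the Schwartz space.
- If $a_1,a_2$ have weights $M_1,M_2$, then $V(a_1)V(a_2)=V(a_1a_2+a_3)$. Here $a_3$ has weight $M_1M_2\langle x\rangle^{-1}\langle t\rangle^{-1}$ and depends continuously on $a_1,a_2$.
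- If $M=1$, then $V(a)$ is bounded on $L^2$, with norm controlled by finitely many of the $C_{jk}$. If $M\to0$ at infinity, then $V(a)$ is compact.

Our symbols are also holomorphic in $z$. If $u$ is supported in $[s,\infty)$, the right side of the definition is $O(e^{-s\,\mathrm{Im}z})$ in the upper half-plane. Hence $V(a)u$ is supported in $[s,\infty)$ as well.

For $\delta\in\mathcal G_T$, put $u_\delta(t)=\hat\delta(t)/t$ for $t>0$ and $u_\delta(t)=0$ otherwise. Then $h(z)=-\frac d{dz}\int e^{itz}u_\delta(t)\,dt$, and the same holds for $h^\vee$ with $\bar u_\delta$. By (2.4), for real Schwartz functions $f$ the measure $g=F_e(\delta;f)$ belongs to $\mathcal G_T$, and
$$n\,u_g=V(a_0)u_\delta\quad\text{or}\quad n\,u_g=V(a_+)u_\delta+V(a_-)\bar u_\delta,\tag{2.7}$$
according as $e$ is diagonal or not.

The derivative of $\rho_n$ at a Schwartz density $\nu$ is $L_\nu\delta=\sum_eF_e(\delta;\nu)$. On the pair $U_\delta=(u_\delta,\bar u_\delta)$ it acts as $V(\mathbf a)$, where
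$$\mathbf a=\begin{pmatrix}a_0&0\\0&a_0^\sharp\end{pmatrix}+\frac{n-1}2\begin{pmatrix}a_+&a_-\\a_-^\sharp&a_+^\sharp\end{pmatrix},\qquad a^\sharp(z,t)=\overline{a(-\bar z,t)}.$$
Put
$$\beta(t)=(n-1)\,\hat\nu(t/2)^2,\qquad P(t)=1+\mathrm{Re}\,\beta(t).$$
By (2.2), as $|z|\to\infty$ with $t$ in a compact set,
$$\mathbf a(z,t)\to\begin{pmatrix}1+\beta/2&\beta/2\\\bar\beta/2&1+\bar\beta/2\end{pmatrix},\tag{2.8}$$
and this matrix has determinant $P(t)$.

On bounded frequency intervals we also need kernels. Re-expand a symbol in powers of $(z+i)^{-1}$. Each power is the transform of a constant times $\sigma^{k-1}e^{-\sigma}$ on $\sigma>0$. A holomorphic remainder of order $\langle z\rangle^{-k}$ is the transform of a $C^{k-2}$ function vanishing for $\sigma\le0$. Hence $a=c_0(t)+\int_0^\infty e^{i\sigma z}\kappa(\sigma,t)\,d\sigma$, with $\kappa$ smooth on $\sigma\ge0$, and
$$V(a)u(t)=c_0(t)u(t)+\int_{s<t}\kappa(t-s,s)\,u(s)\,ds,\qquad\kappa(0,t)=-ic_1(t).\tag{2.9}$$
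The local $C^1$ norm of $\kappa$ is at most $C\prod|f_{e'}|_r$ for some $r$. Relation (2.6) becomes
$$(\sigma\partial_\sigma+t\partial_t+1)\,\kappa[f]=-\kappa[\Theta f].\tag{2.10}$$

**Two entries.** The next lemma is an instance of the support theorem for the Weyl functional calculus [11]; see [12] for a finer description in the case of two matrices.

**Lemma 2.** *If two of the real Schwartz functions $f_e$ belong to $\mathcal G_T$, then $F(f)\in\mathcal G_{6T/5}$.*

*Proof.* Call the two entries $e,e'$, and fix the others and $t$. The entire function $\mathrm{Tr}\exp[-it(A+xE_e+yE_{e'})]$ is bounded by
$$n\exp\big(|t|\,\|E_e+E_{e'}\|\max(|\mathrm{Im}\,x|,|\mathrm{Im}\,y|)\big).$$
The norm $\|E_e+E_{e'}\|$ is $1$, $\sqrt2$ or $(1+\sqrt5)/2$, hence less than $5/3$. By the Paley–Wiener–Schwartz theorem, for $|t|\le6T/5$ the Fourier transform of this function of $(x,y)$ is supported in a compact subset of $\{|\xi|+|\xi'|<2T\}$. The transform of $f_e\otimes f_{e'}$ vanishes there. ∎

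## 3. Uniqueness and its failure

**A necessary condition.** We first prove Theorem 2. Let $\delta=\nu'-\nu$. Replacing the entries one at a time gives $\sum_eF_e(\delta;f)=0$, where every other entry carries $\nu$ or $\nu'$.

Let $M(y)=\sup_{\mathrm{Im}z=y}|h(z)|$. The supremum is the same for $h^\vee$, because $h^\vee(z)=-\overline{h(-\bar z)}$. Since $h(z)=-i\int_0^\infty e^{itz}\hat\delta(t)\,dt$, the Paley–Wiener theorem gives $y^{-1}\log M(y)\to-t_*$. The function $\log M$ is convex, so $M(y+s)/M(y)\to e^{-t_*s}$ for every real $s$.

The function $\mathrm{Im}\,z\,|h(z)|$ is bounded. Choose points $z_j$, with $y_j=\mathrm{Im}\,z_j\ge j$, at which it reaches at least half its supremum over $\mathrm{Im}\,z\ge j$. Then $|h(z_j)|\ge M(y_j)/2$. The Schwarz–Pick inequality $|w'|\le\mathrm{Im}\,w/\mathrm{Im}\,z$, with (2.3), bounds each term of (2.4) at $z_j$ by $2M(y_j)$, uniformly in $A$.

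Along a subsequence, $h(z_j+\zeta)/M(y_j)$ and $h^\vee(z_j+\zeta)/M(y_j)$ converge locally uniformly to entire functions bounded by $e^{-t_*\mathrm{Im}\zeta}$. By Liouville's theorem the limits are $ce^{it_*\zeta}$ and $c^\vee e^{it_*\zeta}$, and $c\ne0$. Equations (2.2), (2.4) and dominated convergence give
$$c+\tfrac12\beta(t_*)(c+c^\vee)=0.$$
Here we used $\hat\nu(t_*/2)=\hat\nu'(t_*/2)$. The same argument for the reflected laws, at the same points $z_j$, gives
$$c^\vee+\tfrac12\overline{\beta(t_*)}(c+c^\vee)=0.$$
The determinant $P(t_*)$ of this system must vanish, which is (1.3).

Equation (1.3) can hold for at most one $n$, and not for $n=1$. For $n=2$ it forces $t_*>0$ and $|\hat\nu(t_*/2)|=1$. Both characteristic functions then satisfy $\psi(t+t_*/2)=\hat\nu(t_*/2)\psi(t)$. They agree on $[0,t_*/2]$, so they agree everywhere, a contradiction. ∎

**The reference density.** From now on $n\ge3$. The function
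$$\Gamma(\mu)=\max_{s>0}\,(-\cos s)\,e^{-s^2/4\mu^2}$$
increases continuously and strictly from $0$ to $1$. The maximum is attained at a single point, in $(\pi/2,\pi)$, and is non-degenerate by strict log-concavity. In particular $\mu_n$ is well defined.

Fix a strictly positive Schwartz probability density $\omega$ with $\hat\omega$ compactly supported and $\int|x|\,\omega=1$. For example, rescale the convolution of a Gaussian with the square of a non-zero real Schwartz function whose Fourier transform has compact support. Put $\omega_Y(x)=\omega(x/Y)/Y$. Let $\gamma_\mu$ be the Gaussian density with mean $\mu$ and variance one. Define
$$\nu_*=(1-q)\gamma_\mu+q\,\omega_Y,\qquad q=\tau/Y,\qquad(n-1)(1-q)^2\,\Gamma(\mu)=1.\tag{3.1}$$
For fixed $\tau>0$ and large $Y$, the last equation determines $\mu$, and $\mu\to\mu_n$ as $Y\to\infty$.

**Lemma 3.** *There is $\tau>0$ such that, for every large $Y$, the symbol $a_0$ of $\nu_*$ satisfies $|a_0|\ge c\Lambda$ for $\mathrm{Im}\,z\ge0$ and $t\ge T$, with some $c,T>0$.*

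The proof is in the Appendix. The wide component $\omega_Y$ is included to make this lemma hold.

Let $t_0>\pi/(2\mu)$ be the positive minimum point of $\cos(\mu t)e^{-t^2/4}$, and put $t_1=6t_0/5$. Fix $\tau$ as in Lemma 3. Then fix $Y\ge1$ so large that $q\le1/2$ and $\hat\omega_Y$ vanishes for $|t|\ge t_0/4$. We have
$$\hat\nu_*(t)=(1-q)\,e^{-i\mu t-t^2/2}\qquad(t\ge t_0/4).\tag{3.2}$$
Thus $P$ has a zero of order exactly two at $t_0$, and $P>0$ on $(t_0,\infty)$.

**Frequencies above $t_1$.** Call a Schwartz density *elliptic* if, for some $C$ and $R$,
$$\|\mathbf a(z,t)^{-1}\|\le C/\Lambda(z,t)\quad\text{when }\mathrm{Im}\,z\ge0,\ t\ge\tfrac{11}{10}t_0,\ \max(|z|,t)\ge R.\tag{3.3}$$
The density $\nu_*$ is elliptic. For large $t$ this follows from Lemma 3 and the rapid decay of $a_\pm$. For bounded $t$ it follows from (2.8).

Choose smooth functions $\zeta,\vartheta$ with values in $[0,1]$. Let $\zeta=0$ for $t\le\frac{11}{10}t_0$ and $\zeta=1$ for $t\ge t_1$. Let $\vartheta=1$ for $t\le R$ and $\vartheta=0$ for $t\ge R+1$. For an elliptic density put
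$$\mathbf b(z,t)=\zeta(t)\,\mathbf a\big(z+iR\vartheta(t),t\big)^{-1}\in\Sigma(1/\Lambda).$$

**Lemma 4.** *If $\nu$ is elliptic, then $L_\nu$ is a bijection of $\mathcal G_{t_1}$, and $\|U_\delta\|_{L^2}\le C\|V(\mathbf b)V(\mathbf a)U_\delta\|_{L^2}$ on that space.*

*Proof.* The symbols $\mathbf{ba}-\zeta$ and $\mathbf{ab}-\zeta$ vanish for $t\ge R+1$ and belong to $\Sigma(\langle z\rangle^{-1}t^{-1})$. On functions supported in $[t_1,\infty)$ we therefore have
$$V(\mathbf b)V(\mathbf a)=I+\mathcal K_1,\qquad V(\mathbf a)V(\mathbf b)=I+\mathcal K_2,$$
where the $\mathcal K_i$ have weight $\langle x\rangle^{-1}\langle t\rangle^{-1}$. They are compact, and they preserve $L^2([s,\infty);\mathbb C^2)$ for every $s\ge t_1$.

By compactness, $[t_1,\infty)$ can be divided into finitely many intervals on each of which the compression of $\mathcal K_i$ has norm less than $1/2$. Then $I+\mathcal K_i$ is block triangular with invertible diagonal blocks, and so is invertible on $L^2$. (This is a familiar property of compact Volterra operators [13].)

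If $U\in L^2$ and $U+\mathcal K_iU$ is Schwartz, then for every $j$ the function $U$ differs from $(-\mathcal K_i)^jU$ by a Schwartz function. Hence $U$ is Schwartz. It follows that $V(\mathbf a)$ is bijective on $\mathbb C^2$-valued Schwartz functions supported in $[t_1,\infty)$. It commutes with $(u_1,u_2)\mapsto(\bar u_2,\bar u_1)$, so it is bijective on the pairs $U_\delta$. ∎

Let $\mathbf b_*$ be the symbol constructed from $\nu_*$. For $\delta\in\mathcal G_{t_0}$ define
$$\|\delta\|_0=\|U_\delta\|_{L^2},\qquad\|\delta\|_*=\|V(\mathbf b_*)U_\delta\|_{L^2}.$$
Lemma 1, (2.7) and the composition rule give an integer $r$ such that
$$\|F_e(\delta;f)\|_*\le C\|\delta\|_0\prod_{e'\ne e}|f_{e'}|_r.\tag{3.4}$$
Since $a_\pm$ decay rapidly in $t$, we may also arrange that
$$\|F_e(\partial\delta;f)\|_*\le C\|\delta\|_0\prod_{e'\ne e}|f_{e'}|_r\qquad(e\text{ off-diagonal}).\tag{3.5}$$
Fix $r$ large enough that, in addition, $C\prod|f_{e'}|_r$ bounds $|a_j|/\Lambda$ for $t\ge t_0$, and bounds the $C^1$ norms of the kernels in (2.9) for $t_0\le s\le t\le2t_0$.

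To secure positivity later, we leave the tails of the density free. Let $\mathcal N$ consist of the functions
$$\nu=\nu_*+\sum_{j\ge1}c_j\,(\omega_{2^jY}-\omega_Y),\qquad0\le c_j\le\eta\,2^{-j(r+1)},\tag{3.6}$$
where $c_j$ decreases faster than every power of $2^{-j}$. For small $\eta$, these are positive Schwartz probability densities which satisfy (3.2) and $\nu\ge\sum_jc_j\omega_{2^jY}$. Because $\theta$ commutes with dilations,
$$|\nu-\nu_*|_r\le C\eta,\qquad\sup_{\nu\in\mathcal N}|\theta^j\partial^l\nu|_r<\infty\quad\text{for all }j,l.\tag{3.7}$$

Fix $\eta$ small. Then (3.3) persists for every $\nu\in\mathcal N$, so $L_\nu$ is a bijection of $\mathcal G_{t_1}$. Also $\|(L_\nu-L_{\nu_*})\delta\|_*\le C\eta\|\delta\|_0$ by (3.4). Lemma 4 for $\nu_*$ therefore gives
$$\|\delta\|_0\le C\|L_\nu\delta\|_*\qquad(\delta\in\mathcal G_{t_1},\ \nu\in\mathcal N).\tag{3.8}$$
In the rest of this section all constants are uniform over $\mathcal N$.

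**Frequencies near $t_0$.** The double zero of $P$ now produces a non-zero solution.

**Lemma 5.** *For each $\nu\in\mathcal N$ there is $\varphi_\nu\in\mathcal G_{t_0}\setminus\mathcal G_{t_1}$ with $L_\nu\varphi_\nu\in\mathcal G_{t_1}$. These functions can be chosen to form a bounded set in the Schwartz space.*

*Proof.* By (2.7) and (2.9), the equation $L_\nu\varphi=0$ on the frequency interval $[t_0,2t_0]$ reads
$$u+\beta\,\mathrm{Re}\,u+\int_{t_0}^tK(t,s)\,u(s)\,ds=0,\tag{3.9}$$
where $K(t,s)$ is a real-linear map of $\mathbb C$. By (2.10) and (3.7), each kernel $K_j=(t\partial_t+s\partial_s+1)^jK$ has uniformly bounded $C^1$ norm.

We compute $K(t,t)$ from (2.2). We have
$$\mathbb E|v|^2=(n-1)m_2,\qquad\tfrac12\,\mathbb E|v_1\pm v_2|^2=(n-2)(m_2\pm m_1^2).$$
By (3.2),
$$\mathbb E\big[e^{-it(s_{11}+s_{22})/2}(s_{11}-s_{22})^2\big]=-2\big(\hat\nu^2(\log\hat\nu)''\big)(t/2)=2\hat\nu(t/2)^2.$$
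Hence
$$K(t,t)u=-t\Big\{(n-1)m_2\,u+\beta\Big[\big(\tfrac14+(n-2)m_2\big)\mathrm{Re}\,u+i(n-2)m_1^2\,\mathrm{Im}\,u\Big]\Big\}.$$

Write $u=u_1+iu_2$ and $\beta_2=\mathrm{Im}\,\beta$. The imaginary part of (3.9) is a regular Volterra equation for $u_2$. Its Neumann series gives
$$u_2(t)=-\beta_2(t)u_1(t)+\int_{t_0}^tG(t,s)\,u_1(s)\,ds,$$
with $G$ bounded in $C^1$. The real part becomes
$$P(t)\,u_1(t)=\int_{t_0}^tk(t,s)\,u_1(s)\,ds,\tag{3.10}$$
with $k$ bounded in $C^1$ and $k(t,t)=-\mathrm{Re}\,[K(t,t)(1-i\beta_2)]$. Since $\mathrm{Re}\,\beta(t_0)=-1$ and $m_2\ge1-q\ge1/2$,
$$k(t_0,t_0)=t_0\Big(m_2-\tfrac14+(n-2)\,m_1^2\,\beta_2(t_0)^2\Big)\ge\frac{t_0}4.\tag{3.11}$$

Put
$$W(t)=\exp\Big(-\int_t^{2t_0}\frac{k(s,s)}{P(s)}\,ds\Big).$$
On a fixed interval to the right of $t_0$, the function $P$ increases and $k(s,s)\ge t_0/8$. There $W=PW'/k$, and $P$ is comparable to $(t-t_0)^2$. Consequently, on all of $(t_0,2t_0]$,
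$$W(t)\le Ce^{-c/(t-t_0)},\qquad\int_{t_0}^tW\le C\,P(t)W(t).$$

Set $\int_{t_0}^tu_1=W(t)y(t)$. Integration by parts turns (3.10) into
$$y'(t)=-\frac1{P(t)W(t)}\int_{t_0}^t\partial_sk(t,s)\,W(s)\,y(s)\,ds.$$
The right side is bounded by $C\sup_{s\le t}|y(s)|$. Picard iteration gives a solution with $y(t_0)=1$ and with $y,y'$ uniformly bounded. We obtain a continuous solution $u$ of (3.9), not identically zero in any right neighbourhood of $t_0$, which is $O((t-t_0)^M)$ for every $M$.

Extend $u$ by zero below $t_0$. Suppose that $u\in C^j$, and that its derivatives up to order $j$ are $O((t-t_0)^M)$ for every $M$. The substitution $s=t\xi$ gives
$$(t\partial_t)^j\int_{t_0}^tKu\,ds=\sum_{i=0}^j\binom ji\int_{t_0}^tK_i(t,s)\,(s\partial_s)^{j-i}u(s)\,ds.$$
The right side is $C^1$, and its derivative obeys the same bounds. The map $u\mapsto u+\beta\,\mathrm{Re}\,u$ has determinant $P$, so inverting it in (3.9) costs only finitely many powers of $t-t_0$. Thus the hypothesis holds for $j+1$.

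Hence $u$ is smooth, with uniform bounds on all derivatives. Multiply it by a fixed smooth cutoff equal to one on $[t_0,t_1]$ and zero near $2t_0$, and take the result as $u_{\varphi_\nu}$. ∎

**The non-linear equation.** By multilinearity,
$$F(\nu+\delta,\dots,\nu+\delta)-F(\nu,\dots,\nu)=L_\nu\delta+Q_\nu(\delta),$$
where every term of $Q_\nu$ contains at least two copies of $\delta$. By Lemma 2, $Q_\nu$ maps $\mathcal G_{t_0}$ into $\mathcal G_{t_1}$.

**Lemma 6.** *There is $\varepsilon_0>0$ with the following property. For $\nu\in\mathcal N$ and $|\varepsilon|\le\varepsilon_0$, the equation $L_\nu\delta+Q_\nu(\delta)=0$ has a solution $\delta_{\nu,\varepsilon}\in\varepsilon\varphi_\nu+\mathcal G_{t_1}$. These solutions form a bounded set in the Schwartz space, and $\sup_x|\delta_{\nu,\varepsilon}|\le C|\varepsilon|$.*

*Proof.* We omit the index $\nu$. Define
$$\|\delta\|_k=\max_{j+l\le k}\|\theta^j\partial^l\delta\|_0,\qquad\|g\|_{*,k}=\max_{j+l\le k}\|\theta^j\partial^lg\|_*,$$
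and put $\|\delta\|_{-1}=0$. In Fourier variables $\theta$ and $\partial$ become $-t\partial_t$ and $it$. The norms $\|\cdot\|_k$ therefore generate the Schwartz topology on $\mathcal G_{t_0}$. In particular there is $k_0$ with
$$|\theta^j\partial^l\delta|_r\le C_{j,l}\|\delta\|_{j+l+k_0}.$$
Below, $C$ is independent of $k$, while $C_k$ need not be.

Let $Z=\theta^j\partial^l$ with $j+l\le k$, and expand $ZL\delta$ by (2.5). By (3.4) and (3.7), the terms in which $\delta$ does not receive all of $Z$ have $*$-seminorm at most $C_k\|\delta\|_{k-1}$.

The remaining terms add up to $LZ\delta$, except that the off-diagonal entries are absent when $l>0$. In that case $Z=\partial(\theta-1)^j\partial^{l-1}$, so (3.5) bounds the absent terms by $C_k\|\delta\|_{k-1}$ too. For $\delta\in\varepsilon\varphi+\mathcal G_{t_1}$, apply (3.8) to $Z(\delta-\varepsilon\varphi)$. This gives
$$\|\delta\|_k\le C\|L\delta\|_{*,k}+C_k\big(\|\delta\|_{k-1}+|\varepsilon|\big).\tag{3.12}$$

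Next expand $ZQ(\delta)$. In each term apply (3.4) to a copy of $\delta$ receiving the most derivatives. The other copies receive at most $k/2$. A term in which one copy receives all of $Z$ has coefficient one, and the number of such terms is bounded independently of $k$. Put $k_1=2k_0+2$. If $\|\delta\|_{k_1}\le1$, we obtain
$$\begin{aligned}\|Q(\delta)\|_{*,k_1}&\le C\|\delta\|_{k_1}^2,\\ \|Q(\delta)\|_{*,k}&\le C\|\delta\|_{k_1}\|\delta\|_k+C_k(1+\|\delta\|_{k-1})^N\qquad(k>k_1).\end{aligned}\tag{3.13}$$

Starting from $\delta_0=\varepsilon\varphi$, define
$$\delta_{i+1}=\varepsilon\varphi-L^{-1}\big(\varepsilon L\varphi+Q(\delta_i)\big),$$
where $L^{-1}$ is the inverse on $\mathcal G_{t_1}$. Then $L\delta_{i+1}=-Q(\delta_i)$. Using (3.12) for $k=0,\dots,k_1$, and then (3.13), we get
$$\|\delta_{i+1}\|_{k_1}\le C\big(|\varepsilon|+\|\delta_i\|_{k_1}^2\big).$$
For small $\varepsilon_0$ it follows that $\|\delta_i\|_{k_1}\le C|\varepsilon|$ for all $i$.

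Let $k>k_1$, and suppose the norms $\|\delta_i\|_{k-1}$ are uniformly bounded. The same inequalities give
$$\|\delta_{i+1}\|_k\le C|\varepsilon|\,\|\delta_i\|_k+C_k.$$
Since $C$ does not depend on $k$, one choice of $\varepsilon_0$ bounds the iterates in every norm.

Finally, (3.8) and (3.4) give $\|\delta_{i+1}-\delta_i\|_0\le C|\varepsilon|\,\|\delta_i-\delta_{i-1}\|_0$. The iterates converge in $\|\cdot\|_0$ and are bounded in the Schwartz space, so they converge in that space. Their limit has the stated properties. ∎

**Positivity.** We can now finish the proof of Theorem 1. Put
$$D(x)=\sup\big\{|\delta_{\nu,\varepsilon}(x)|^{1/2}:\ \nu\in\mathcal N,\ |\varepsilon|\le\varepsilon_0\big\}.$$
By Lemma 6, $D$ decreases faster than every power of $|x|$, and $|\delta_{\nu,\varepsilon}|\le C|\varepsilon|^{1/2}D$.

Let $D_j$ be the supremum of $D$ on $2^{j-1}Y<|x|\le2^jY$. For small $\eta'>0$, the sequence $c_j=\eta'2^jD_j$ is admissible in (3.6). Let $\nu$ be the corresponding density. On the $j$-th shell,
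$$\nu\ge c_j\,\omega_{2^jY}\ge\frac{\eta'D_j}Y\min_{|x|\le1}\omega(x).$$
On $|x|\le Y$ the density $\nu$ has a positive minimum. Hence $\nu\ge cD$ everywhere, and $|\delta_{\nu,\varepsilon}|\le C|\varepsilon|^{1/2}\nu$.

For small $\varepsilon$, therefore, $\nu+\delta_{\nu,\varepsilon}$ is a strictly positive Schwartz function. Its integral is one because $\hat\delta_{\nu,\varepsilon}(0)=0$. By Lemma 6,
$$\rho_n[\nu+\delta_{\nu,\varepsilon}]=\rho_n[\nu].$$
Different values of $\varepsilon$ give different densities, since $\hat\delta_{\nu,\varepsilon}=\varepsilon\hat\varphi_\nu$ on $[t_0,t_1]$ and $\hat\varphi_\nu$ does not vanish identically there.

Lastly, $\|\nu-\gamma_\mu\|_{L^1}\le2q$. Taking $Y$ large and then $\varepsilon$ small places the family in any given neighbourhood of $\gamma_{\mu_n}$. ∎

## 4. Appendix

Throughout, $\ell=n-1$.

**Proof of Lemma 1.** Regard $f=\prod f_{e'}$ as a Schwartz function of $A$. Every bound below uses finitely many of its seminorms. We work with $\mathrm{Im}\,z>0$; the bounds on derivatives then give the smooth extension to the real axis.

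The homogeneity $w(\lambda z;\lambda A)=\lambda w(z;A)$ gives (2.6). Let $\mathcal D$ be the sum of the derivatives with respect to the diagonal variables of $A$. Translating those variables gives
$$\partial_za_0[f]=a_0[\mathcal Df],\qquad\partial_z\big(e^{itz}a_\pm[f]\big)=e^{itz}a_\pm[\mathcal Df].\tag{4.1}$$
Dilating only $v$ gives $2t\partial_ta_0[f]=-a_0[\Theta_vf]$, where $\Theta_v$ is the part of $\Theta$ acting on $v$. Thus $\partial_z$, $z\partial_z$ and $t\partial_t$ all turn $a_0$ into an integral of the same form. For $a_0\in\Sigma(\Lambda)$ it suffices to bound $a_0$ itself.

Let $\lambda_k$ be the eigenvalues of $B$, and put $\sigma_k=t/(z-\lambda_k)$. After a rotation of $v$, the exponential in $a_0$ is $\exp(-i\sum\sigma_kv_k^2)$, with $\mathrm{Im}\,\sigma_k<0$. Apply Parseval's formula in the variables with $|\sigma_k|>1$. For every $M$, the integral over $v$ is then bounded by
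$$C_M\langle\|B\|\rangle^{-M}\prod_k(1+|\sigma_k|)^{-1/2}.$$
Since $|z-\lambda_k|\le2\langle z\rangle\langle\|B\|\rangle$, integration over $B$ gives $|a_0|\le C\Lambda$.

By (2.3) and (4.1), every $z$-derivative of $e^{itz}a_\pm$ is $O(e^{-t\,\mathrm{Im}z})$. Integrating $M$ times from $+i\infty$ gives $a_\pm=O(t^{-M})$. By (4.1) and (2.6), for $t\ge T$ the derivatives of $a_\pm$ of total order at most $j$ are
$$O\big(\langle z\rangle^jt^{-M}\big)\qquad\text{for every }M.\tag{4.2}$$

For $|z|>C\|A\|$, the expansions (2.2) converge, and their coefficients are polynomials in $A$. Use Taylor's formula for $e^{it(w-z)}$ in that region, with (2.3) to control the remainder. In the complementary region use $1\le C\|A\|/|z|$. After integration this gives, for every $J$,
$$\Big|a-\sum_{k<J}c_k(t)z^{-k}\Big|\le C_J(1+t)^J|z|^{-J}\qquad(|z|\ge1).\tag{4.3}$$
For $a_0$ the coefficients $c_k$ are polynomials in $t$. For $a_\pm$ they are Schwartz functions of $t$, because they contain the factor $e^{-it(s_{11}+s_{22})/2}$ under the integral.

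The geometric mean of (4.2) and (4.3) shows that the remainder for $a_\pm$ is $O(|z|^{-J/2}t^{-M})$ for every $M$. On unit squares in $(\mathrm{Re}\,z,t)$ apply
$$\|g\|_{C^j}\le C\|g\|_{C^0}^{1/2}\|g\|_{C^{2j}}^{1/2}.$$
The derivatives of order $j$ of the remainder are then $O(|z|^{j-J/4}t^{-M})$. Since $J$ is arbitrary, $a_\pm\in\Sigma(t^{-M})$ and the expansion may be differentiated. The same interpolation applies to $a_0$ on compact $t$-intervals. ∎

**Proof of Lemma 3.** Let $B$ have order $\ell$ and entry density $\nu_*$. Define
$$\chi(s)=\int e^{-isx^2}\nu_*(x)\,dx,\qquad\Delta(z)=\mathbb E\prod_{k=1}^\ell(z-\lambda_k)^{1/2},$$
with principal square roots. It suffices to show that $\chi$ has no zero in $\mathrm{Im}\,s\le0$ and that $\Delta$ has no zero in $\mathrm{Im}\,z\ge0$.

To see this, take a sequence $(z,t)$ with $t\to\infty$ and pass to a subsequence. If $t/\langle z\rangle$ stays bounded, then $|z|\to\infty$ and we may assume $t/z\to s$. Dominated convergence gives $a_0\to\chi(s)^\ell$.

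If $t/\langle z\rangle\to\infty$, put $g(v)=\prod_k\nu_*(v_k)$ and use coordinates diagonalizing $B$. The integral over $v$ equals
$$\prod_k\Big(\frac\pi{i\sigma_k}\Big)^{1/2}\,(2\pi)^{-\ell}\int e^{i\sum\xi_k^2/4\sigma_k}\,\hat g(\xi)\,d\xi.$$
The factor following the product is bounded uniformly in $B$ and tends to $g(0)$. Hence
$$|a_0|/\Lambda=\pi^{\ell/2}\nu_*(0)^\ell\,|\Delta(z)|\,\langle z\rangle^{-\ell/2}+o(1).$$
Since $\Delta(z)\sim z^{\ell/2}$ at infinity, in neither case can $a_0/\Lambda$ tend to zero if $\chi$ and $\Delta$ have no zeros.

*The function $\chi$.* For $\mathrm{Im}\,s\le0$,
$$\Big|\int e^{-isx^2}\gamma_\mu\Big|=\Big|(1+2is)^{-1/2}e^{-is\mu^2/(1+2is)}\Big|\ge e^{-\mu^2/2}(1+2|s|)^{-1/2}.$$
The corresponding integral for $\omega_Y$ is at most $C(1+|s|)^{-1/2}$, uniformly in $Y\ge1$. Thus $\chi$ has no zero when $q$ is small.

*The limit of $\Delta$.* Let $\Delta_j$ be the analogue of $\Delta$ for order $j$ and entry density $\gamma_{\mu_n}$, with $\Delta_0=1$. Let $M_k=\ell!/(2^kk!(\ell-2k)!)$ be the number of sets of $k$ disjoint pairs of indices. Put
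$$H(z)=\sum_kM_k\,(i\tau)^k\,\Delta_{\ell-2k}(z).$$
We claim that, for fixed $\tau$ and $Y\to\infty$, we have $\Delta(z_Y)\to H(z)$ if $z_Y\to z$, and $\Delta(z_Y)/z_Y^{\ell/2}\to1$ if $|z_Y|\to\infty$.

Condition on the set $\mathcal W$ of entries drawn from $\omega_Y$. Then $B=B'+YX$, where $X$ is supported on $\mathcal W$ and has entry density $\omega$. If $\mathcal W$ involves $d$ indices, then $X$ has rank at most $d$. Expansion in minors gives
$$|\det(z-B)|\le C\big(\langle z\rangle+\|B'\|\big)^\ell\big(1+Y\|X\|/\langle z\rangle\big)^d.$$
The contribution of $\mathcal W$ to $\Delta(z)\langle z\rangle^{-\ell/2}$ is therefore at most
$$C\,\tau^{|\mathcal W|}\,Y^{d/2-|\mathcal W|}\big(Y^{-1}+\langle z\rangle^{-1}\big)^{d/2}.$$
Now $d\le2|\mathcal W|$, with equality only if $\mathcal W$ consists of disjoint off-diagonal pairs. All other sets are negligible. If $|z_Y|\to\infty$, every non-empty set is negligible, which proves the second claim.

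Suppose $z_Y\to z$, and let $\mathcal W$ consist of $k$ disjoint pairs with entries $Yx_1,\dots,Yx_k$. Then $2k$ eigenvalues are asymptotic to $\pm Y|x_j|$. The others converge to the eigenvalues of the submatrix on the unpaired indices. Each pair contributes a factor asymptotic to $iY|x_j|$. Since $qY=\tau$ and $\int|x|\,\omega=1$, dominated convergence gives the contribution $(i\tau)^k\Delta_{\ell-2k}(z)$. This proves the first claim.

*The choice of $\tau$.* It remains to choose $\tau$ so that $H$ has no zero in the closed upper half-plane. The function $\alpha=\Delta_1$ takes non-zero values in the closed first quadrant, and $\alpha(z)\sim z^{1/2}$ at infinity. Thus $\mathrm{Im}\,\alpha^2\ge0$, and $|\alpha|^2$ is comparable to $\langle z\rangle$.

The Hermite polynomial $\sum_k(-1)^kM_kx^{\ell-2k}$ has real simple zeros. Write it as $x^\epsilon\prod_j(x^2-\xi_j^2)$, with $\epsilon\in\{0,1\}$ and $\xi_j>0$. Then
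$$H_0:=\sum_kM_k(i\tau)^k\alpha^{\ell-2k}=\alpha^\epsilon\prod_j\big(\alpha^2+i\tau\xi_j^2\big),$$
and consequently
$$|H_0|\ge c\,\langle z\rangle^{\epsilon/2}\big(\langle z\rangle+\tau\big)^{(\ell-\epsilon)/2}.$$

We have $\Delta_j=\alpha^j$ for $j=0,1$. For $2\le j\le\ell$ we have $|\Delta_j-\alpha^j|\le\psi(z)\langle z\rangle^{j/2}$, where $\psi$ is bounded, independent of $\tau$, and tends to zero at infinity. Therefore
$$\frac{|H-H_0|}{|H_0|}\le C\,\psi(z)\,\frac{\langle z\rangle}{\langle z\rangle+\tau}.$$
For large $\tau$ this is less than $1/2$ everywhere, so $H$ has no zero. By the two claims, $\Delta$ has no zero for large $Y$. ∎
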